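\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A Short Regret Analysis of Neural Contextual Bandits with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret bound of Moghimi, Jose and Moothedath for Delayed NeuralUCB, a neural contextual bandit algorithm whose rewards arrive after random delays. The delays are handled by one observation. If the played features are suitably shortened, in the analysis only, then all pending features together can at most double the observed design matrix. The usual determinant argument then applies, whatever the order in which rewards arrive. The proof recovers the original bound with its constants and needs only a finite mean delay in place of sub-exponential tails. It also lowers the delay term from $\tilde O(\tilde d^{3/2}\E[\tau])$ to $\tilde O(\tilde d\,\E[\tau])$, where $\tilde d$ is the effective dimension of the neural tangent kernel matrix.
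\end{abstract}

\section{Introduction}

Contextual bandits (CBs) model repeated decisions made with side information, such as which item to recommend or which treatment to prescribe. The outcome of such a decision is often known only after many further decisions have been made. It is therefore natural to ask how much regret the waiting causes.

For multi-armed bandits, the cost is additive in the mean delay \cite{joulani}. For generalized linear CBs in dimension $d$, the early bounds had a delay term growing with the horizon $T$ \cite{zxb}, which Howson, Pike-Burke and Filippi \cite{howson} replaced by $\tilde O(d^{3/2}\E[\tau])$. On a fixed action set, elimination algorithms remove the dimension from this term in the linear case \cite{szm}. Moghimi, Jose and Moothedath \cite{mjm} adapted NeuralUCB \cite{zhou} to delayed rewards and obtained the neural counterpart of the bound in \cite{howson}.

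The proof in \cite{mjm}, the only one we know of, combines two long arguments. For the network, it adapts the confidence-set analysis of \cite{zhou}. For the delays, it splits the inverse design matrix into an undelayed part and a product of three matrices. It then controls that product by a chain of lemmas from \cite{howson}, which involve both the number of missing rewards and the longest delay.

The work closest to our approach is that of Takeno and Iwazaki \cite[Lemma~4.2]{ti} on Gaussian process bandits with a \emph{constant} delay $Q$. They separate the rounds at a variance threshold of order $1/Q$, count the rounds above it, and sum the variances below it. Their proof combines a counting argument with a comparison of posterior variances, and they leave stochastic delays to future work. We use a threshold of the same kind, but obtain both estimates from one telescoping sum that allows any arrival order. Our device of shortening features is a form of the uncertainty weighting of He et al.\ \cite{he}, which Oh \cite{oh} applies to delayed dueling bandits. In those works the weights are part of the algorithm. Here the algorithm is unchanged.

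The contributions are as follows:
\begin{enumerate}
\item We prove, in a few lines, an elliptical potential inequality for arbitrary delays (Lemma~\ref{lem:potential}). It depends only on the number of pending rewards.
\item We prove the theorem of \cite{mjm} from two standard facts, neither of which involves delays or a bandit algorithm: the linearization of wide networks and the self-normalized martingale inequality. No lemma of \cite{mjm} or \cite{howson} is assumed.
\item The same proof gives a smaller delay term and needs no tail condition on the delays.
\end{enumerate}

{\bf Organization:} Section~\ref{sec:setting} describes the model. Section~\ref{sec:algorithm} recalls the algorithm and states the regret bound, Section~\ref{sec:proof} proves it, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_M=\sqrt{v^\top Mv}$.

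\subsection{Neural Contextual Bandits}

The contexts $x_{t,a}\in\R^d$, for $t\in[T]$ and $a\in[K]$, are fixed in advance. We also list them as $x_1,\dots,x_{TK}$. In round $t$ the agent sees $x_{t,1},\dots,x_{t,K}$, picks an action $a_t$, and earns $r_t=h(x_{t,a_t})+\xi_t$. Here $h$ is an unknown function with values in $[0,1]$ and $\xi_t$ is noise. The regret is
\[
R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_a h(x_{t,a})-h(x_{t,a_t}).
\]
The agent models $h$ by a network of width $m$ and depth $L\ge2$,
\[
f(x;\theta)=\sqrt m\,W_L\,\sigma\bigl(W_{L-1}\,\sigma(\cdots\sigma(W_1x))\bigr),\qquad \sigma(z)=\max\{z,0\}.
\]
The vector $\theta\in\R^p$ collects the weights, and $g(x;\theta)=\nabla_\theta f(x;\theta)$. The initial point $\theta_0$ is the mirrored Gaussian initialization of \cite{zhou}, in which each hidden layer has two identical diagonal blocks and $W_L=(w^\top,-w^\top)$.\footnote{As \cite{mjm} and \cite{zhou} both assume, it is scaled so that its limiting kernel is the matrix $H$ of Definition~\ref{def:ntk}. When every entry of $\theta$ is trained, this means output weights of variance $1/m$, as in \cite{caogu}, although \cite{zhou} prints $2/m$. We use the initialization only through Fact~\ref{fact:ntk}.}

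\subsection{Contextual Bandits with Delayed Feedback}

The reward $r_t$ is revealed, together with its index, at the end of round $\lceil t+\tau_t\rceil$, where $\tau_t\ge0$ is random. After round $t$ the agent thus knows the rewards indexed by
\[
\I_t=\{s: s+\tau_s\le t\}\subseteq[t],\qquad \I_0=\emptyset .
\]
Let $\mathcal F_{t-1}$ be the information the agent has when it chooses $a_t$. The environment uses fresh randomness for each draw. That is, $\xi_t$ is a function of this information and of a seed $\chi_t$, and the seeds, the delays and $\theta_0$ are mutually independent.

\subsection{Assumptions}

\begin{assumption}\label{as:noise}
For some $R\ge0$, we have $\E[e^{z\xi_t}\mid\mathcal F_{t-1}]\le e^{z^2R^2/2}$ for all $t$ and all $z\in\R$.
\end{assumption}

\begin{assumption}\label{as:delay}
The delays are independent and identically distributed, with finite mean $\E[\tau]$.
\end{assumption}

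In \cite{mjm} the delays are also required to be $(\alpha,b)$-sub-exponential. We do not need this.

\section{Delayed NeuralUCB Algorithm}\label{sec:algorithm}

The algorithm of \cite{mjm} has parameters $\lambda,\nu,\delta,S,\eta,J$. It starts from $Z_0=\lambda I$ and performs three steps in round $t$.
\begin{enumerate}
\item Play an action $a_t$ that maximizes
\[
U_{t,a}=f(x_{t,a};\theta_{t-1})+\gamma_{t-1}\bigl\|g(x_{t,a};\theta_{t-1})/\sqrt m\bigr\|_{Z_{t-1}^{-1}} .
\]
\item Set $Z_t=Z_{t-1}+\sum_{s\in\I_t\setminus\I_{t-1}}g(x_{s,a_s};\theta_{t-1})g(x_{s,a_s};\theta_{t-1})^\top/m$.
\item Obtain $\theta_t$ by $J$ gradient steps of size $\eta$, started at $\theta_0$, on the loss
\[
\frac12\sum_{s\in\I_t}\bigl(f(x_{s,a_s};\theta)-r_s\bigr)^2+\frac{m\lambda}{2}\|\theta-\theta_0\|^2 .
\]
\end{enumerate}
With $n=|\I_t|$ and $\omega=m^{-1/6}\sqrt{\log m}$, the confidence radius is
\begin{align}
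\gamma_t={}&\sqrt{1+c_1\omega L^4(n/\lambda)^{7/6}}\,
\Bigl(\nu\sqrt{\log\det(Z_t/\lambda)+c_2\omega L^4n^{5/3}\lambda^{-1/6}-2\log\delta}+\sqrt\lambda\,S\Bigr)\nonumber\\
&+(\lambda+c_3nL)\Bigl((1-\eta m\lambda)^{J/2}\sqrt{n/\lambda}+\omega L^{7/2}(n/\lambda)^{5/3}\bigl(1+\sqrt{n/\lambda}\bigr)\Bigr).\label{eq:gamma}
\end{align}
Our proof works for any fixed constants $c_1,c_2,c_3>0$.

\begin{remark}
Where the statement in \cite{mjm} is loose, we follow its proof.
\begin{itemize}
\item $R_T$ is the pseudo-regret defined above, and the exploration parameter satisfies $\nu\ge R$.
\item The term printed there as $\sqrt{\lambda S}$ is $\sqrt\lambda\,S$, as in the proof of its Lemma~2 and in \cite{zhou}.
\item Fresh randomness is implicit in its use of martingale concentration. Without it, when every delay equals $D$, Assumption~\ref{as:noise} would allow the first $D$ noises to be one and the same random sign.
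\end{itemize}
We also replace a negative base of the power $J/2$ by zero. This only concerns $\lambda>TL$, where the bound below holds for every policy.
\end{remark}

\subsection{Main Result: Regret Bound}

\begin{definition}[\cite{jacot,caogu}]\label{def:ntk}
Let $\Sigma^{(1)}_{ij}=\tilde H^{(1)}_{ij}=x_i^\top x_j$. For a Gaussian vector $z\sim\mathcal N(0,\Sigma^{(l)})$, put
\[
\Sigma^{(l+1)}_{ij}=2\E[\sigma(z_i)\sigma(z_j)],\qquad
\tilde H^{(l+1)}_{ij}=2\tilde H^{(l)}_{ij}\,\E[\sigma'(z_i)\sigma'(z_j)]+\Sigma^{(l+1)}_{ij}.
\]
The neural tangent kernel matrix is $H=(\tilde H^{(L)}+\Sigma^{(L)})/2$. Its effective dimension is $\tilde d=\log\det(I+H/\lambda)/\log(1+TK/\lambda)$.
\end{definition}

\begin{assumption}\label{as:ntk}
We have $H\succeq\lambda_0I$ for some $\lambda_0>0$. Each $x_i$ is a unit vector whose two halves are equal.
\end{assumption}

This assumption gives $f(x_i;\theta_0)=0$, and the recursion gives $H_{ii}=(L+1)/2\le 3L/4$. Write $\mathbf h=(h(x_i))_{i\le TK}$ and
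\begin{align*}
A&=\tilde d\log(1+TK/\lambda),\qquad \Lambda=2A+2,\qquad D_0=1+\E[\tau]+\tfrac43\log(T/\delta),\\
\bar\gamma&=\nu\sqrt{A+2-2\log\delta}+2\sqrt\lambda\,S+(\lambda+C_4TL)\Bigl(1-\frac{\lambda}{TL}\Bigr)^{J/2}\sqrt{T/\lambda}.
\end{align*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:ntk} hold, and take $C_1=1.1$ and $C_4=c_3$. Suppose that $\delta\in(0,1)$, $\nu\ge R$, $S\ge\sqrt{2\mathbf h^\top H^{-1}\mathbf h}$, $\lambda\ge\max\{1,S^{-2}\}$, and
\[
\eta=C_1(mTL+m\lambda)^{-1},\qquad m\ge\mathrm{poly}\bigl(T,L,K,\lambda_0^{-1},\log(1/\delta)\bigr).
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
R_T\le2\bar\gamma\sqrt{T\Lambda}+2D_0\Lambda+1 .
\end{equation}
In particular, for every $D_+\ge D_0$,
\begin{equation}\label{eq:old}
R_T\le2\bar\gamma\Bigl[\sqrt{T\Lambda}+\frac{D_+}{2}\Lambda\Bigr]+1 .
\end{equation}
\end{theorem}

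\subsection{Discussion on Theorem~\ref{thm:main}}

Theorem~1 of \cite{mjm} is Eq.~\eqref{eq:old} with
\[
D_+=1+2\E[\tau]+\min\bigl\{\sqrt{2\alpha^2\ell},\,2b\ell\bigr\}+\tfrac43\ell+2\sqrt{2\E[\tau]\ell},\qquad \ell=\log\frac{3T}{2\delta},
\]
which is at least $D_0$. The parameters $\alpha$ and $b$ appear there in order to bound the longest delay. That quantity plays no role in our proof.

In Eq.~\eqref{eq:new} the delay term is not multiplied by $\bar\gamma$, which saves a factor of order $\sqrt{\tilde d}$. We also drop the hypothesis of \cite{mjm} that $\lambda\ge\|g(x;\theta)\|^2$ for all $x$ and $\theta$. No finite $\lambda$ meets it, since $g$ is positively homogeneous of degree $L-1$ in $\theta$.

\section{Regret Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Lemmas~\ref{lem:linear}--\ref{lem:round} bound the regret of one round by a confidence width. They prove in full the steps for which \cite{mjm} refers to \cite{zhou} and to the concentration results of \cite{howson}. Lemma~\ref{lem:potential} sums the widths and can be read on its own.

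We work with the features at initialization, $\phi(x)=g(x;\theta_0)/\sqrt m$. Let $\Phi$ have columns $\phi(x_1),\dots,\phi(x_{TK})$, and define
\[
\phi_t=\phi(x_{t,a_t}),\quad
\bar Z_t=\lambda I+\sum_{s\in\I_t}\phi_s\phi_s^\top,\quad
\zeta_t=\sum_{s\in\I_t}\xi_s\phi_s,\quad
b_t=\nu\sqrt{\log\det(\bar Z_t/\lambda)-2\log\delta}.
\]
We use the following two published results.

\begin{fact}[Wide networks are nearly linear]\label{fact:ntk}
Let $\rho\ge1$ and $\epsilon,\delta_0\in(0,1)$. If Assumption~\ref{as:ntk} holds and $m\ge\mathrm{poly}(T,K,L,\rho,1/\epsilon,\log(1/\delta_0))$, then with probability at least $1-\delta_0$, for all $i\in[TK]$ and all $\theta=\theta_0+u/\sqrt m$ with $\|u\|\le\rho$,
\begin{equation}\label{eq:ntk}
\|\Phi^\top\Phi-H\|\le\epsilon,\qquad
|f(x_i;\theta)-\phi(x_i)^\top u|\le\epsilon,\qquad
\|g(x_i;\theta)/\sqrt m-\phi(x_i)\|\le\epsilon .
\end{equation}
\end{fact}

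These estimates are due to \cite[Theorem~3.1]{arora}, \cite[Lemma~4.1]{caogu} and \cite[Theorem~5]{allenzhu}, respectively. They are recorded for the mirrored initialization in \cite[Lemmas~B.1, B.4, B.5]{zhou}. The first needs $m$ of order $(TK/\epsilon)^4L^6\log(TKL/\delta_0)$. At radius $\rho/\sqrt m$, the other two errors are $O(\rho^{4/3}L^3\omega)$ and $O(\rho^{1/3}L^{7/2}\omega)$.

\begin{fact}[{\cite[Theorem~1]{abbasi}}]\label{fact:sn}
Let $(\mathcal G_k)$ be a filtration. Let $X_k\in\R^p$ be $\mathcal G_{k-1}$-measurable, and let $e_k\in\R$ be $\mathcal G_k$-measurable with $\E[e^{ze_k}\mid\mathcal G_{k-1}]\le e^{z^2\nu^2/2}$ for all $z$. Put $V_k=\lambda I+\sum_{j\le k}X_jX_j^\top$. With probability at least $1-\delta'$, for all $k\ge0$,
\[
\Bigl\|\sum_{j\le k}e_jX_j\Bigr\|_{V_k^{-1}}\le\nu\sqrt{\log\det(V_k/\lambda)-2\log\delta'} .
\]
\end{fact}

We first discard the parameters for which Eq.~\eqref{eq:new} is trivial. By Cauchy--Schwarz, $h(x_i)^2\le H_{ii}\,\mathbf h^\top H^{-1}\mathbf h\le LS^2$, so every policy has $R_T\le T\min\{1,S\sqrt L\}$. As $\Lambda\ge2$, we may assume that $8\bar\gamma^2\le T\min\{1,LS^2\}$. Since $\bar\gamma^2\ge2\nu^2$ and $\bar\gamma^2\ge4\lambda S^2\ge4$, this gives
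\begin{equation}\label{eq:range}
\bar\gamma\le\sqrt T,\qquad \nu\le\sqrt T/4,\qquad T\ge32,\qquad \lambda\le TL/32 .
\end{equation}

We apply Fact~\ref{fact:ntk} with $\rho=3T\sqrt L$, $\delta_0=\delta/(6T)$ and an accuracy $\epsilon\le\frac19\min\{\lambda_0,1/(TK)\}$, and we take $m$ large enough that also $\omega\le\epsilon$. The symbol $O_*(z)$ denotes a quantity of norm at most $z$ times a fixed polynomial in $T,L,\lambda_0^{-1}$. The proof of Lemma~\ref{lem:round} needs one $O_*(\epsilon)$ term to be at most $1$ and one $O_*(\sqrt\epsilon)$ term to be at most $1/(2T)$. An inverse polynomial $\epsilon$ achieves both, so the required width is polynomial, as claimed.

The first lemma shows that $h$ is linear in the features.

\begin{lemma}\label{lem:linear}
If Eq.~\eqref{eq:ntk} holds, then
\[
\Phi^\top\Phi\succeq\tfrac89H,\qquad \|\phi(x_i)\|^2\le\tfrac56L,\qquad \log\det(I+\Phi\Phi^\top/\lambda)\le A+1,
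\]
and $\mathbf h=\Phi^\top u^*$ for some $u^*$ with $\|u^*\|\le\frac34S$.
\end{lemma}

\begin{proof}
We have $H-\epsilon I\preceq\Phi^\top\Phi\preceq H+\epsilon I$. The first two claims follow from $\epsilon\le\lambda_0/9$ and $H_{ii}+\epsilon\le\frac34L+\frac19$. The third follows from
\[
\det(I+\Phi\Phi^\top/\lambda)=\det(I+\Phi^\top\Phi/\lambda)\le(1+\epsilon)^{TK}\det(I+H/\lambda).
\]
Finally, $u^*=\Phi(\Phi^\top\Phi)^{-1}\mathbf h$ satisfies $\|u^*\|^2\le\frac98\mathbf h^\top H^{-1}\mathbf h\le\frac9{16}S^2$.
\end{proof}

The next lemma collects all the probabilistic estimates. Ordering rewards by arrival and counting the pending ones are standard steps \cite{joulani,howson}.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, Eq.~\eqref{eq:ntk} holds and, for all $t\in[T]$,
\[
\|\zeta_t\|_{\bar Z_t^{-1}}\le b_t+\tfrac14,\qquad \bigl|[t]\setminus\I_{t-1}\bigr|\le2D_0 .
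\]
\end{lemma}

\begin{proof}
Condition on $\theta_0$ and the delays, and list the rounds as $s_1,\dots,s_T$ in order of reward arrival. Let $\mathcal G_k$ be generated by $\chi_{s_1},\dots,\chi_{s_k}$. Every reward known at the start of round $s_k$ comes earlier in the list, so the agent's information at that time, and hence $\phi_{s_k}$, is $\mathcal G_{k-1}$-measurable. The seed $\chi_{s_k}$ is independent of $\mathcal G_{k-1}$. By Assumption~\ref{as:noise}, Fact~\ref{fact:sn} therefore applies to $X_k=\phi_{s_k}$ and $e_k=\xi_{s_k}$. Each $\I_t$ is an initial segment of the list. Taking $\delta'=\delta e^{-1/(2T)}$, we get $\|\zeta_t\|_{\bar Z_t^{-1}}\le b_t+\nu/\sqrt T\le b_t+\frac14$ for all $t$, except with probability $\delta'$.

Next, $|[t]\setminus\I_{t-1}|\le2+Y_t$, where $Y_t=\sum_{s\le t-2}\mathbf 1\{\tau_s>t-1-s\}$. The indicators are independent and their means sum to at most $\sum_{k\ge1}\Pr(\tau>k)\le\E[\tau]$, so $\E[e^{Y_t}]\le e^{2\E[\tau]}$. Markov's inequality gives $\Pr(Y_t>2D_0-2)\le(\delta/T)^{8/3}$. As $T\ge32$, these probabilities sum over $t$ to at most $\delta/(6T)$.

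Including Fact~\ref{fact:ntk}, the total failure probability is at most $\delta\bigl(e^{-1/(2T)}+\frac1{3T}\bigr)\le\delta$.
\end{proof}

The rest of the argument is deterministic. To bound the regret of one round, we solve the linearized gradient recursion explicitly, as is usual in the study of early stopping \cite{yao}.

\begin{lemma}\label{lem:round}
On the event of Lemma~\ref{lem:event}, we have $\Delta_{t+1}\le2\bar\gamma\|\phi_{t+1}\|_{\bar Z_t^{-1}}+1/T$ for $0\le t<T$.
\end{lemma}

\begin{proof}
Fix $t$ and write $n=|\I_t|$, $\bar Z=\bar Z_t$ and $Q=I-\eta m\bar Z$. Lemma~\ref{lem:linear} and Eq.~\eqref{eq:range} give $\|\bar Z\|\le0.9\,TL$ and $1\le\eta mTL\le1.1$. Hence
\[
0\preceq Q\preceq qI,\qquad\text{where } q=1-\eta m\lambda\le1-\lambda/(TL).
\]
Together with the determinant bound of Lemma~\ref{lem:linear}, this shows that
\[
\beta:=b_t+\sqrt\lambda\,S+(\lambda+c_3nL)\,q^{J/2}\sqrt{n/\lambda}\le\bar\gamma\le\sqrt T .
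\]
Since $b_t+\frac14\le\beta$, Lemma~\ref{lem:event} gives $\|\zeta_t\|\le\|\bar Z\|^{1/2}\beta\le T\sqrt L$. The vector
\[
y=\sum_{s\in\I_t}r_s\phi_s=\zeta_t+(\bar Z-\lambda I)u^*
\]
therefore has norm at most $2T\sqrt L$. Lemma~\ref{lem:linear} also gives $\|\zeta_t\|^2\ge\frac89\lambda_0\sum_{s\in\I_t}\xi_s^2$, so every revealed reward is $O_*(1)$.

\emph{Step 1: training is nearly linear.} Write the $j$th gradient iterate as $\theta^{(j)}=\theta_0+u_j/\sqrt m$, with $u_0=0$. If $\|u_j\|\le\rho$, then by Eq.~\eqref{eq:ntk},
\begin{align*}
u_{j+1}&=u_j-\eta m\Bigl[\lambda u_j+\sum_{s\in\I_t}\bigl(f(x_{s,a_s};\theta^{(j)})-r_s\bigr)\frac{g(x_{s,a_s};\theta^{(j)})}{\sqrt m}\Bigr]\\
&=Qu_j+\eta m\bigl(y+O_*(\epsilon)\bigr).
\end{align*}
We have $\eta m\sum_{k\ge0}\|Q\|^k\le1/\lambda\le1$. So, as long as the earlier iterates have norm at most $\rho$,
\[
u_j=(I-Q^j)\bar Z^{-1}y+O_*(\epsilon),
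\]
uniformly in $j$. The right side has norm at most $\|y\|+1\le\rho$, so by induction the formula holds for all $j$. In particular $u_J=v+O_*(\epsilon)$, where $v=(I-Q^J)\bar Z^{-1}y$. Since $t$ was arbitrary, Eq.~\eqref{eq:ntk} applies at each of $\theta_0,\dots,\theta_{T-1}$.

\emph{Step 2: the linear estimate is accurate.} Substituting for $y$ gives
\[
v-u^*=(I-Q^J)\bar Z^{-1}\zeta_t-\lambda\bar Z^{-1}u^*-Q^J\bar Z^{-1}(\bar Z-\lambda I)u^* .
\]
All these matrices commute, and $\|u^*\|^2_{\bar Z-\lambda I}=\sum_{s\in\I_t}h(x_{s,a_s})^2\le n$. The three terms thus have $\bar Z$-norms at most $b_t+\frac14$, $\frac34\sqrt\lambda\,S$ and $q^J\sqrt n$. As $\sqrt\lambda\,S\ge1$ and $\lambda\ge1$, these add up to at most $\beta$. By Cauchy--Schwarz, every context $x$ satisfies
\begin{equation}\label{eq:conf}
|\phi(x)^\top v-h(x)|\le\beta\|\phi(x)\|_{\bar Z^{-1}} .
\end{equation}

\emph{Step 3: optimism.} By Eq.~\eqref{eq:ntk}, $Z_t-\bar Z$ has trace norm $O_*(\epsilon)$. Both matrices dominate $I$, so their inverses and their log-determinants also differ by $O_*(\epsilon)$. Using $\omega\le\epsilon$, Eq.~\eqref{eq:range} and $|\sqrt z-\sqrt{z'}|\le\sqrt{|z-z'|}$, we get $\gamma_t=\beta+O_*(\sqrt\epsilon)$ from Eq.~\eqref{eq:gamma}, and then
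\[
U_{t+1,a}=\phi(x_{t+1,a})^\top v+\beta\|\phi(x_{t+1,a})\|_{\bar Z^{-1}}+O_*(\sqrt\epsilon).
\]
The last term is at most $1/(2T)$ in absolute value. By Eq.~\eqref{eq:conf} and the choice of $a_{t+1}$,
\[
\max_ah(x_{t+1,a})-\frac1{2T}\le U_{t+1,a_{t+1}}\le h(x_{t+1,a_{t+1}})+2\beta\|\phi_{t+1}\|_{\bar Z^{-1}}+\frac1{2T}.\qedhere
\]
\end{proof}

It remains to sum the widths. The following lemma holds for arbitrary vectors $\phi_t$ and arbitrary delays. For $N=1$ it is the elliptical potential lemma of \cite{abbasi}, with the same constant.

\begin{lemma}\label{lem:potential}
If $|[t]\setminus\I_{t-1}|\le N$ for all $t\in[T]$, then
\[
\sum_{t=1}^T\min\Bigl\{\|\phi_t\|^2_{\bar Z_{t-1}^{-1}},\frac1N\Bigr\}\le2\log\det\Bigl(I+\frac1\lambda\sum_{t=1}^T\phi_t\phi_t^\top\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\kappa_t$ be the $t$th term on the left. Multiply $\phi_t$ by a scalar in $[0,1]$ to obtain a vector $\psi_t$ with $\|\psi_t\|^2_{\bar Z_{t-1}^{-1}}=\kappa_t$, and set $M_t=\lambda I+\sum_{s\le t}\psi_s\psi_s^\top$.

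The part of $M_t$ made of $\lambda I$ and the terms with $s\in\I_{t-1}$ is dominated by $\bar Z_{t-1}$. There are at most $N$ other terms, and by Cauchy--Schwarz each satisfies $\psi_s\psi_s^\top\preceq\kappa_s\bar Z_{s-1}\preceq\bar Z_{t-1}/N$. Hence $M_t\preceq2\bar Z_{t-1}$, and
\[
\kappa_t\le2\|\psi_t\|^2_{M_t^{-1}}=2\Bigl(1-\frac{\det M_{t-1}}{\det M_t}\Bigr)\le2\log\frac{\det M_t}{\det M_{t-1}} .
\]
Sum over $t$ and use $M_T\preceq\lambda I+\sum_t\phi_t\phi_t^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:event}. Take $N=2D_0$ and $\kappa_t=\min\{\|\phi_t\|^2_{\bar Z_{t-1}^{-1}},1/N\}$. Since $\sum_t\phi_t\phi_t^\top\preceq\Phi\Phi^\top$, Lemmas~\ref{lem:linear} and~\ref{lem:potential} give $\sum_t\kappa_t\le\Lambda$.

If $\kappa_t<1/N$, then $\Delta_t\le2\bar\gamma\sqrt{\kappa_t}+1/T$ by Lemma~\ref{lem:round}. Otherwise $\Delta_t\le1=N\kappa_t$. By Cauchy--Schwarz,
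\[
R_T\le\sum_{t=1}^T\Bigl(2\bar\gamma\sqrt{\kappa_t}+N\kappa_t+\frac1T\Bigr)\le2\bar\gamma\sqrt{T\Lambda}+2D_0\Lambda+1 .
\]
This is Eq.~\eqref{eq:new}, and Eq.~\eqref{eq:old} follows because $\bar\gamma\ge2\sqrt\lambda\,S\ge2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When at most $N$ rewards are pending, the elliptical potential lemma remains true with its truncation level lowered from $1$ to $1/N$. This gives a short proof of the regret bound of \cite{mjm} for Delayed NeuralUCB, with a smaller delay term and for every delay distribution of finite mean. The inequality does not depend on how actions are chosen, so it may also be useful for the Thompson Sampling variant proposed in \cite{mjm}, which we have not analyzed.

\end{document}
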